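\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\doff}{d^{\mathrm{off}}}
\newcommand{\Diff}{\mathrm{PerfDiff}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\dhel}{D_{\mathrm{Hel}}}
\newcommand{\dld}{D_{\mathrm{ld}}}
\newcommand{\JR}{J_{\mathrm{R}}}
\newcommand{\JT}{J_{\mathrm{T}}}
\newcommand{\JH}{J_{\mathrm{Hel}}}
\newcommand{\erep}{\epsilon_{\mathrm{rep}}}
\newcommand{\ebc}{\epsilon_{\mathrm{BC}}}
\newcommand{\Pm}{\overline{P}}
\newcommand{\Rm}{\overline{R}}

\title{Representation Learning for Imitation\\ with Optimal Horizon Dependence}
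\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation that predicts rewards and transitions supports imitation of any target policy, even one that depends on information the representation discards. Nachum and Yang proved this with a bound that is quadratic in the effective horizon $H$ and linear in the number of actions $|A|$. We give the sharp form of their theorem. The factors $H^2$ and $|A|$ become $H^{3/2}$ and $|A|^{1/2}$, and distribution shift multiplies the transition error through the mean of the density ratio over its top $1/H$ quantile. Each term is attained up to an absolute constant. We then turn to $d$-dimensional linear representations, and give an algorithm based on small convex programs that imitates an arbitrary target to accuracy $\varepsilon$ from $\widetilde O(dH^3/\varepsilon^2)$ state-action pairs. This holds in linear MDPs, and more generally whenever all policies have linear action values. The best earlier bound we know of is $\widetilde O(dH^4/\varepsilon^2)$. Up to logarithms, our rate is minimax optimal among guarantees that are uniform over rewards. Log-linear behavioral cloning provably does not attain it.
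\end{abstract}

\section{Introduction}

Demonstrations of a desired behavior are usually scarce, while logs of other behavior in the same environment are often plentiful. One way to use the logs is to learn a compact representation from them, and then to imitate on top of it. The risk is \emph{aliasing}: the representation may merge states in which the demonstrator acts differently, so that no policy available to the learner resembles the target.

Nachum and Yang~\cite{NY} showed that aliasing is harmless if the representation predicts the reward and the next state. Their main theorem bounds the loss in return by an offline model error plus a behavioral cloning (BC) error. The transition error and the BC error are both multiplied by $H^2$, where $H=1/(1-\gamma)$. When the target belongs to the learner's policy class, sharper horizon dependence comes from comparing whole trajectory distributions~\cite{FBM}. Under aliasing, however, the trajectory distributions of the learner and the target can be mutually singular even when their returns agree.

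In this work we determine the correct dependence. The transition error and the BC error each cost $H^{3/2}$. The action space costs only $|A|^{1/2}$, and the right measure of offline coverage is a tail average of the density ratio. Up to an absolute constant, the new bound is never larger than that of~\cite{NY}. We show that its transition term is tight for every profile of the density ratio.

We next consider linear representations. Here the strongest sample complexity we know of for arbitrary targets is the $\widetilde O(dH^4/\varepsilon^2)$ of Moulin, Neu and Viano~\cite{MNV}. We remove a factor of $H$ and prove a matching lower bound. Maximum likelihood over log-linear policies, the method analyzed in~\cite{NY}, cannot do this: we exhibit a six-state linear MDP on which its error is at least of order $H^2/\sqrt{N\log H}$ with $N$ samples. That method matches the first moments of the features. Our algorithm also matches second moments, with a tolerance proportional to the learner's own variance. The tolerance is small enough to give the factor $H^{3/2}$, and large enough that the sample cost is $d$ rather than $d^2$.

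\section{Related Work}

The closest work is~\cite{NY}, whose setting we adopt. TRAIL~\cite{TRAIL} carries that analysis over to action representations, with the same dependence on horizon, actions and coverage. Arora et al.~\cite{Arora} learn representations from several demonstrators that share a low-dimensional structure. Chang et al.~\cite{MILO} use offline data to fit a model, and imitate by planning in it from the initial distribution. Our learner does no planning and does not know the initial distribution.

For realizable targets, the role of the horizon is well understood through the work of Rajaraman et al.~\cite{Raj} and Foster, Block and Misra~\cite{FBM}. In particular, the factor $H^{3/2}$ on the BC error is not new when there is no aliasing, since it then follows from the chain rule for trajectory divergences. For arbitrary targets, the SPOIL algorithm~\cite{MNV} uses $\widetilde O(dH^4/\varepsilon^2)$ independent state-action pairs when action values are linear. It needs linearity only for log-linear policies, whereas we ask it of all stationary policies; both conditions hold in linear MDPs. Viano et al.~\cite{OVI} show that realizability of the target's value function alone does not suffice offline for general value classes. Joshi et al.~\cite{Joshi} treat the one-step problem by online learning and online-to-batch conversion, and show that maximum likelihood can fail there. We use the same two-stage plan.

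Several of our tools come from reinforcement learning. The exponent $3/2$ is familiar from the law of total variance~\cite{AMK}. Controlling a variance through the square of the value function is a technique used in~\cite{LH,Ren}, and Wang et al.~\cite{Wang} combine it with Hellinger bounds on model error. Our difficulty is that the variance of the \emph{learner's} value function must be controlled under the states and actions of a \emph{different} policy. For linear action values we use an exact, discounted version of an observation of Weisz, Gy\"orgy and Szepesv\'ari~\cite{WGS}: such MDPs behave linearly away from states where actions do not matter.

\section{Background}

\paragraph{MDP Notation}
We consider an MDP with finite sets of states $S$ and actions $A$, reward $R:S\times A\to[0,1]$, transition kernel $P$, initial distribution $\mu$ and discount $\gamma\in(0,1)$. No bound depends on $|S|$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has value functions $V^\pi,Q^\pi$, return $J(\pi)=\E_\mu V^\pi$, and visitation distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr[s_t=s]$. We abbreviate
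\[
g(s,\pi)=\sum_a\pi(a|s)g(s,a),\qquad Pv(s,a)=\sum_{s'}P(s'|s,a)v(s'),\qquad P_\pi v(s)=Pv(s,\pi).
\]
The squared Hellinger distance is $\dhel^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. It is at most each of $2$, $\dkl(p\|q)$ and $D_{\chi^2}(p\|q)$.

\paragraph{Behavioral Cloning}
The target $\pi_*$ is an arbitrary stationary policy, and $d_*=d^{\pi_*}$. The learner receives $N$ independent pairs with $s\sim d_*$ and $a\sim\pi_*(s)$. Given a representation $\phi:S\to Z$, let $\pi_{*,Z}(z)$ be the conditional law of $a$ given $\phi(s)=z$. The excess log loss of a latent policy $\pi_Z$ is
\[
\ebc=\E_{s\sim d_*,\,z=\phi(s)}\big[\dkl(\pi_{*,Z}(z)\,\|\,\pi_Z(z))\big].
\]

\paragraph{Offline Data}
Offline transitions are independent of the demonstrations. They have states drawn from $\doff$ and uniformly random actions, and we write $\E_{\rm off}$ for this expectation. The support of $\doff$ contains that of $d_*$. Let $w=d_*/\doff$ and $\chi^2=D_{\chi^2}(d_*\|\doff)$, so that $\E_{d_*}w=1+\chi^2$. A \emph{model} is a reward $\Rm:S\times A\to[0,1]$ together with a transition kernel $\Pm$. Its errors are
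\[
\JR^2=\E_{\rm off}(R-\Rm)^2,\qquad \JT^2=\tfrac12\E_{\rm off}\dkl(P\|\Pm),\qquad \JH^2=\tfrac12\E_{\rm off}\dhel^2(P,\Pm)\le \JT^2 .
\]

\paragraph{Learning Goal}
We wish to make $\Diff(\pi,\pi_*)=|J(\pi)-J(\pi_*)|$ small. For a model that depends on $s$ only through $\phi(s)$, Theorem~2 of~\cite{NY} reads, in our normalization,
\begin{equation}\label{eq:NY}
\Diff(\pi_Z\circ\phi,\pi_*)\le(1+\chi)\,|A|\,\big(H\JR+\gamma H^2\JT\big)+H^2\sqrt{\ebc/2}.
\end{equation}

\section{Sharp Performance Bounds}

We measure distribution shift by
\begin{equation}\label{eq:CH}
C_H=\min_{\lambda\ge0}\big\{\lambda+H\,\E_{d_*}(w-\lambda)_+\big\}
=\max\big\{H\,\E_{d_*}[wp]\;:\;p:S\to[0,1],\ \E_{d_*}p=1/H\big\}.
\end{equation}
This is the conditional value at risk~\cite{RU} of $w$, that is, its mean over the worst-covered $1/H$ fraction of the target's states. To see the equality, note that $wp\le\lambda p+(w-\lambda)_+$. This is tight when $\lambda$ is an upper $1/H$ quantile of $w$ and $p$ indicates $\{w>\lambda\}$, with ties split. Taking $p\equiv1/H$, $\lambda=\|w\|_\infty$ and $\lambda=0$ in turn gives
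\begin{equation}\label{eq:CHrange}
1+\chi^2\le C_H\le\min\{\|w\|_\infty,\;H(1+\chi^2)\}.
\end{equation}
The representation error of a model is
\[
\erep=2H\sqrt{(1+\chi^2)|A|}\;\JR+56\,H^{3/2}\sqrt{C_H|A|}\;\JH .
\]

\subsection{General Policies}

Our first result has the same hypotheses as~\eqref{eq:NY}.

\begin{theorem}\label{thm:general}
Let the model $(\Rm,\Pm)$ depend on $s$ only through $\phi(s)$. Then every latent policy $\pi_Z$ satisfies
\[
\Diff(\pi_Z\circ\phi,\pi_*)\le\erep+17\,H^{3/2}\sqrt{\ebc}.
\]
The same holds with $\dhel^2$ in place of $\dkl$ in the definition of $\ebc$.
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:general}.}

\medskip
By~\eqref{eq:CHrange}, and ignoring absolute constants, both offline terms improve on~\eqref{eq:NY} by at least $\sqrt{|A|}$ when $\gamma\ge1/2$. The transition term gains a further $\sqrt H$ when the density ratio is bounded, and the BC term always gains $\sqrt H$. None of the three coefficients can be reduced further.

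\begin{theorem}\label{thm:tight}
Fix $\gamma\ge1/2$, $|A|\ge2$, and distributions $\nu,\nu^{\rm off}$ of full support on a finite set. Let $C_0$ and $\chi_0^2$ be the values of $C_H$ and $\chi^2$ for this pair. The setting of Theorem~\ref{thm:general} contains instances of each of the following kinds, with the error on the right-hand side positive and arbitrarily small.
\begin{enumerate}
\item[(a)] $\JR=0$, $\frac23C_0\le C_H\le C_0$, and every latent policy has $\Diff\ge\frac1{13}H^{3/2}\sqrt{C_H|A|}\,\JT$.
\item[(b)] $\JT=0$, $\chi^2=\chi_0^2$, and every latent policy has $\Diff\ge\frac12H\sqrt{(1+\chi^2)|A|}\,\JR$.
\item[(c)] $\JR=\JT=0$, and some latent policy has $\Diff\ge\frac1{16}H^{3/2}\sqrt{\ebc}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:tight}.}

\begin{remark}[Why $\chi^2$ is not enough]
On two points, let $\nu$ and $\nu^{\rm off}$ give the first point mass $1/H$ and $1/H^2$. Then $\chi_0^2\le1$ and $C_0=H$. By part (a), a transition coefficient that sees coverage only through $\chi^2$ must be quadratic in $H$.
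\end{remark}

\subsection{Linear Models}

Theorem~\ref{thm:general} is a special case of a statement about linear spaces of functions. For $g:S\times A\to\R$ define
\[
\Gap_\pi(g)=\E_{s\sim d_*}\big[g(s,\pi_*)-g(s,\pi)\big],\qquad
\sigma_\pi^2(g)=\E_{s\sim d_*}\Var_{a\sim\pi(s)}\,g(s,a).
\]
Throughout, $\cL$ is a linear space of functions on $S\times A$ that contains the constants.

\begin{definition}
A policy $\pi$ is \emph{$\delta$-matched} on $\cL$ if
\begin{equation}\label{eq:matched}
|\Gap_\pi(g^2)|\le4\sigma_\pi^2(g)+\delta\qquad\text{for all }g\in\cL\text{ with }\|g\|_\infty\le1 .
\end{equation}
\end{definition}

We call a model \emph{linear} if $\Rm\in\cL$ and $\Pm(s'|\cdot,\cdot)\in\cL$ for every $s'$. This includes the models $\Rm=r(a)^\top\phi(s)$, $\Pm=\psi(s',a)^\top\phi(s)$ of~\cite[Theorem~3]{NY}. A linear MDP is one in which $(R,P)$ is itself linear.

\begin{theorem}\label{thm:linear}
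Let $\pi$ be $\delta$-matched on $\cL$.
\begin{enumerate}
\item[(a)] For every linear model, $\Diff(\pi,\pi_*)\le\erep+12H^{3/2}\sqrt\delta$.
\item[(b)] If $Q^{\pi'}\in\cL$ for every stationary policy $\pi'$, then $\Diff(\pi,\pi_*)\le9H^{3/2}\sqrt\delta$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof in Appendices~\ref{app:lineara} and~\ref{app:linearb}.}

\begin{remark}[Unobserved rewards]
If $R$ does not depend on the action, the term in $\JR$ can be dropped from Theorems~\ref{thm:general} and~\ref{thm:linear}(a). Applying this to indicators of sets of states gives
$\dtv(d^\pi,d_*)\le56\sqrt{HC_H|A|}\,\JH+12\sqrt{H\delta}$.
\end{remark}

\subsection{Sample Efficiency}\label{sec:sample}

Now let $\cL=\{\theta^\top x:\theta\in\R^d\}$ for features $x:S\times A\to\R^d$ that are given or learned offline. A constant coordinate can be appended if needed. We assume that $\|x(s,a)\|_2\le1$, and that each $g\in\cL$ with $\|g\|_\infty\le1$ has a coefficient vector of norm at most $B$, where $B\ge1$.

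Only $\log B$ enters our bounds, and a change of basis always gives $B=d$. Indeed, take as a basis feature vectors of maximal determinant~\cite{AK}. By Cramer's rule all features then have coordinates in $[-1,1]$, and the coefficients of $g$ are values of $g$. It remains to divide the features by $\sqrt d$.

For a failure probability $\zeta$, put $\Lambda=d\log(3NB)+\log(1/\zeta)$.

\begin{theorem}\label{thm:sample}
Let $\hat\pi$ be the output of the algorithm of Section~\ref{sec:alg}, which uses only the features and the demonstrations. With probability at least $1-\zeta$, simultaneously for all rewards $R$ and all linear models,
\[
\Diff(\hat\pi,\pi_*)\le\erep+220\,H^{3/2}\sqrt{\Lambda/N}.
\]
On the same event, the bound holds without $\erep$ for every reward under which all stationary policies have action values in $\cL$.
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:sample}.}

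\medskip
Thus $\widetilde O(dH^3/\varepsilon^2)$ pairs suffice in a linear MDP, whatever the target. No learner does better by more than logarithmic factors, even with unlimited offline transitions.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, let $d$ be a multiple of $4$, and let $N\ge dH$. There are $d$-dimensional features and a linear kernel $P$, both known to the learner, such that for every learner some pair $(\mu,\pi_*)$ has
\[
\E\sup_{R\in\cL,\ 0\le R\le1}\Diff(\hat\pi,\pi_*)\ge\tfrac1{400}H^{3/2}\sqrt{d/N}.
\]
For $d=4$ the same bound holds for one fixed reward, also known to the learner.
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:lower}.}

\begin{remark}[Finite representations and offline samples]
For finite $Z$, ordinary tabular BC has $\E\,\Diff\le\erep+25H^{3/2}\sqrt{|Z||A|/N}$, which sharpens~\cite[Theorem~4]{NY}. If $\Pm$ is chosen by maximum likelihood on $M$ offline transitions from $K$ candidates that include $P$, then $\JH^2\le\log(K/\zeta)/M$ with probability $1-\zeta$. The transition term is then at most $\varepsilon$ for $M=O(C_H|A|H^3\log(K/\zeta)/\varepsilon^2)$. Appendix~\ref{app:sample} proves both claims.
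\end{remark}

\subsection{Comparison to Log-linear Behavioral Cloning}

In a linear MDP, fitting $\pi_\theta(a|s)\propto\exp(\theta_a^\top\phi(s))$ by maximum likelihood recovers the target's return at the population level~\cite[Theorem~3]{NY}. One might hope that it also attains the rate of Theorem~\ref{thm:sample}. It does not.

\begin{theorem}\label{thm:bc}
For all sufficiently large $H$ there are an MDP with six states and two actions, a representation $\phi:S\to\R^4$ in which $R(\cdot,a)$ and $P(s'|\cdot,a)$ are exactly linear, and a target with the following property. For every $N\ge H^3$, with probability at least $1/10$, the maximum likelihood log-linear policy exists, is unique, and has
\[
\Diff(\pi_{\hat\theta},\pi_*)\ge\frac{H^2}{100\sqrt{N\log H}} .
\]
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:bc}.}

\medskip
In this example the target moves often between two regions, while its clone crosses only once in about $H$ steps. The clone inherits the sampling noise of the target's many crossings, and its slow mixing amplifies that noise. On the same instance our algorithm has error $O(H^{3/2}\sqrt{\log N/N})$.

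\section{Learning a Matched Policy}\label{sec:alg}

We enforce~\eqref{eq:matched} in one pass over the demonstrations. For $g=\theta^\top x$, both $\Gap_\pi(g^2)$ and $\sigma^2_\pi(g)$ are linear in $\theta\theta^\top$. We therefore keep two positive definite matrices $W_t^+$ and $W_t^-$, one for each sign of the gap, starting from $W_1^\pm=B^2I$.

The matrices are updated by mirror descent in the log-determinant divergence~\cite{Davis},
\[
\dld(U,W)=\tr(W^{-1}U)-\log\det(W^{-1}U)-d .
\]
As in~\cite{Luo}, boundedness is imposed only at the current state. As in defensive forecasting~\cite{VTS}, the policy is chosen so that no action of the target can benefit the current tests.

\subsection{The Policy}
For any state $s$, write $x_a=x(s,a)$, and let $\Sigma(p)$ be the covariance matrix of $x_a$ under $a\sim p$. With $\langle\cdot,\cdot\rangle$ the trace inner product and a fixed rule for ties, define
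\begin{align}
U_t^\pm(s)&=\arg\min\big\{\dld(U,W_t^\pm)\;:\;U\succ0,\ x_a^\top Ux_a\le1\text{ for all }a\big\},\label{eq:proj}\\
\pi_t(s)&\in\arg\max_{p}\Big\{\sum_ap(a)\,x_a^\top\big(U_t^+(s)-U_t^-(s)\big)x_a+2\big\langle U_t^+(s)+U_t^-(s),\Sigma(p)\big\rangle\Big\},\label{eq:policy}
\end{align}
where $p$ ranges over distributions on $A$. The second term of~\eqref{eq:policy} rewards variance in the directions being tested. The objective is a concave quadratic function of $p$.

\subsection{The Update}
On receiving $(s_t,a_t)$, take $s=s_t$ and $p=\pi_t(s_t)$, and set
\[
D_t=x_{a_t}-\E_{a\sim p}x_a,\qquad Y_t=x_{a_t}x_{a_t}^\top-\E_{a\sim p}x_ax_a^\top,\qquad\Sigma_t=\Sigma(p),
\]
\begin{equation}\label{eq:update}
G_t^\pm=\pm Y_t+D_tD_t^\top-3\Sigma_t,\qquad W_{t+1}^\pm=\big(U_t^\pm(s_t)^{-1}-G_t^\pm/32\big)^{-1}.
\end{equation}
The output is the stationary policy $\hat\pi(a|s)=\frac1N\sum_{t=1}^N\pi_t(a|s)$; see Appendix~\ref{app:code} for pseudocode. Each training step, and each action drawn from $\hat\pi$, requires three convex programs of size polynomial in $d$ and $|A|$. Our analysis treats these as solved exactly.

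\begin{theorem}\label{thm:alg}
The matrices $W_t^\pm$ are well defined and positive definite. With probability at least $1-\zeta$, the policy $\hat\pi$ is $\delta$-matched on $\cL$ with $\delta=330\Lambda/N$.
\end{theorem}
\noindent\emph{Proof in Appendix~\ref{app:sample}.}

\section{Conclusion}

We have determined, up to absolute constants, the coefficients with which model error and cloning error enter the performance of a policy that aliases its target. For linear representations, matching second moments gives the optimal cubic dependence of the sample complexity on the horizon. It would be interesting to obtain the same rate for nonlinear value classes, or when only log-linear policies are assumed to have linear values.

\paragraph{Limitations}
The factor $d$ in Theorem~\ref{thm:lower} is proved for guarantees that are uniform over rewards. For one fixed reward we establish optimality only in $H$ and $N$, and only for the two-sided criterion $\Diff$. One-sided expected suboptimality can decay faster in tabular problems~\cite{Raj}. Sample counts refer to independent pairs, as in~\cite{NY,MNV}, and not to correlated steps of a trajectory. Theorem~\ref{thm:linear}(b) requires exact linearity. We have not optimized constants, and we report no experiments.

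\appendix

\section{Pseudocode}\label{app:code}

\paragraph{Training} The input is the feature map $x$, the bound $B$, and the pairs $(s_t,a_t)_{t\le N}$.
\begin{enumerate}
\item Set $W_1^+=W_1^-=B^2I$.
\item For $t=1,\dots,N$: compute $U_t^\pm(s_t)$ by~\eqref{eq:proj}, then $\pi_t(s_t)$ by~\eqref{eq:policy}, then $W_{t+1}^\pm$ by~\eqref{eq:update}.
\item Store $W_1^\pm,\dots,W_N^\pm$.
\end{enumerate}

\paragraph{Acting} At each visit to a state $s$, draw a fresh uniform $t\in\{1,\dots,N\}$, compute $\pi_t(s)$ from $W_t^\pm$, and sample an action from it.

\section{Proofs}

When the policy $\pi$ is fixed we drop it from $\Gap_\pi$ and $\sigma_\pi$. We often use
\begin{equation}\label{eq:lip}
\Var(X^2)\le4\Var(X)\qquad\text{whenever }|X|\le1,
\end{equation}
which follows from $\Var(X)=\frac12\E(X-X')^2$ for an independent copy $X'$.

\subsection{Foundational Lemmas}

We start with standard consequences of the flow equation.

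\begin{lemma}\label{lem:flow}
For every policy $\pi$ and every $v:S\to\R$,
\begin{align}
\E_{d_*}v&=\E_\mu v/H+\gamma\,\E_{d_*}P_{\pi_*}v,\label{eq:flow}\\
\E_{d_*}[v-\gamma P_\pi v]&=\E_\mu v/H+\gamma\,\Gap(Pv),\label{eq:flow2}\\
J(\pi_*)-J(\pi)&=H\,\Gap(Q^\pi).\label{eq:pdl}
\end{align}
\end{lemma}
\begin{proof}
Splitting off the term $t=0$ in the definition of $d_*$ gives~\eqref{eq:flow}. Subtracting $\gamma\E_{d_*}P_\pi v$ gives~\eqref{eq:flow2}. For $v=V^\pi$ the left side of~\eqref{eq:flow2} is $\E_{d_*}R(s,\pi)=J(\pi_*)/H-\Gap(R)$. Since $Q^\pi=R+\gamma PV^\pi$, this gives~\eqref{eq:pdl}.
\end{proof}

The next lemma collects standard change-of-measure inequalities.

\begin{lemma}\label{lem:hel}
Let $h=\dhel(p,q)$ and let $f$ take values in $[0,1]$. Then
\[
\text{(i) }|\E_pf-\E_qf|\le h,\quad
\text{(ii) }|\E_pf-\E_qf|\le2h\sqrt{\Var_qf}+h^2,\quad
\text{(iii) }\sqrt{\Var_pf}\le\sqrt{\Var_qf}+h.
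\]
\end{lemma}
\begin{proof}
For (i), $\frac12\sum|p-q|\le\frac12h\,\|\sqrt p+\sqrt q\|_2\le h$. Let $f_0=f-\E_qf$, so $|f_0|\le1$. For (ii), multiply $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ by $f_0$, sum, and apply Cauchy--Schwarz. For (iii), $\sqrt{\Var_pf}\le\|\sqrt p\,f_0\|_2\le\|\sqrt q\,f_0\|_2+h$.
\end{proof}

Because $\cL$ contains the constants, matching squares also controls first moments.

\begin{lemma}\label{lem:first}
If $\pi$ is $\delta$-matched on $\cL$, then every $g\in\cL$ with $\|g\|_\infty\le1$ satisfies
\[
|\Gap(g)|\le2\sigma^2(g)+2\delta\qquad\text{and}\qquad|\Gap(g)|\le4\sqrt\delta\,\sigma(g)+2\delta .
\]
\end{lemma}
\begin{proof}
For $\eta\in(0,1]$ let $g_\pm=(1\pm\eta g)/2$. Then $g_+^2-g_-^2=\eta g$ and $\sigma^2(g_\pm)=\eta^2\sigma^2(g)/4$. Hence~\eqref{eq:matched} gives $|\Gap(g)|\le2\eta\sigma^2(g)+2\delta/\eta$. Take $\eta=1$ for the first bound. For the second take $1/\eta=1+\sigma(g)/\sqrt\delta$, or let $\eta\to0$ if $\delta=0$.
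\end{proof}

We now prove the central estimate. Let $m(s,a)=d_*(s)\big(\pi_*(a|s)+\pi(a|s)\big)/2$ and $h(s,a)=\dhel(P(s,a),\Pm(s,a))$. We write $m(f)$ for the integral of $f$ against $m$. The lemma splits $m$ into a part where model error is weighted by a variance and a part where it is not.

\begin{lemma}\label{lem:main}
Let $\pi$ be $\delta$-matched on $\cL$ and let $(\Rm,\Pm)$ be linear. Write $m=m_1+m_2$ with $m_1,m_2\ge0$, and put $\kappa=m_1(h^2)$ and $\beta=m_2(h)$. Then
\[
\Diff(\pi,\pi_*)\le12H^{3/2}\big(\sqrt\delta+3\sqrt\kappa\big)+16H^2\beta+2H\,m(|R-\Rm|).
\]
The last term can be dropped if $R$ does not depend on the action.
\end{lemma}
\begin{proof}
Put $\rho=\sqrt\delta+3\sqrt\kappa$ and $b=5\rho^2+8\beta$. For $v:S\to[0,1]$ define
\[
\omega(v)^2=\E_{s\sim d_*}\Var_{a\sim\pi(s),\,s'\sim P(s,a)}\,v(s'),
\]
and define $\bar\omega(v)$ likewise with $\Pm$. By~\eqref{eq:lip}, $\omega(v^2)\le2\omega(v)$ and $\bar\omega(v^2)\le2\bar\omega(v)$. Let $k=\Pm(v^2)-(\Pm v)^2$ be the model's conditional variance of $v$. The law of total variance gives
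\begin{equation}\label{eq:ltv}
\bar\omega(v)^2=\sigma^2(\Pm v)+\E_{d_*}k(s,\pi).
\end{equation}

\emph{Step 1: the variance under the target's actions.}
Both $\Pm v$ and $\Pm(v^2)$ lie in $\cL$ and take values in $[0,1]$. By Lemma~\ref{lem:first}, and~\eqref{eq:ltv} applied to $v^2$,
\[
|\Gap(\Pm(v^2))|\le2\bar\omega(v^2)^2+2\delta\le8\bar\omega(v)^2+2\delta .
\]
By~\eqref{eq:matched}, $|\Gap((\Pm v)^2)|\le4\bar\omega(v)^2+\delta$. Therefore
\[
m(k)=\E_{d_*}k(s,\pi)+\tfrac12\Gap(k)\le7\bar\omega(v)^2+\tfrac32\delta\le\big(3\bar\omega(v)+2\sqrt\delta\big)^2 .
\]

\emph{Step 2: one-step predictions.}
Apply Lemma~\ref{lem:hel}(ii) with $q=\Pm(s,a)$ under $m_1$, and Lemma~\ref{lem:hel}(i) under $m_2$. Cauchy--Schwarz gives
\[
|\Gap(Pv-\Pm v)|\le2m(|Pv-\Pm v|)\le4\sqrt{\kappa\,m(k)}+2\kappa+2\beta .
\]
Also $|\Gap(\Pm v)|\le4\sqrt\delta\,\bar\omega(v)+2\delta$ by Lemma~\ref{lem:first} and~\eqref{eq:ltv}. Adding these and using Step 1,
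\[
|\Gap(Pv)|\le4\rho\,\bar\omega(v)+2\rho^2+2\beta .
\]
At a state $s$, the laws of $(a,s')$ under $(\pi,P)$ and $(\pi,\Pm)$ have squared Hellinger distance $\sum_a\pi(a|s)h(s,a)^2$. Since $h\le\sqrt2$, its mean under $d_*$ is at most $2m(h^2)\le2\kappa+3\beta$. Lemma~\ref{lem:hel}(iii) and Minkowski's inequality give $\bar\omega(v)\le\omega(v)+\sqrt{2\kappa+3\beta}$. Moreover $4\rho\sqrt{2\kappa+3\beta}\le2\rho^2+4\kappa+6\beta\le3\rho^2+6\beta$. Hence
\begin{equation}\label{eq:onestep}
|\Gap(Pv)|\le4\rho\,\omega(v)+b\qquad\text{for every }v:S\to[0,1].
\end{equation}

\emph{Step 3: the variance bounds itself.}
Now take $v=V^\pi/H$, so that $v=(1-\gamma)R(\cdot,\pi)+\gamma P_\pi v$. By convexity, $v^2\le1/H+(P_\pi v)^2$. By~\eqref{eq:flow},
\[
\E_{d_*}P_{\pi_*}(v^2)\le\gamma\E_{d_*}P_{\pi_*}(v^2)+1/H\le\E_{d_*}v^2+1/H .
\]
Applying~\eqref{eq:onestep} to $v^2$, we obtain
\[
\omega(v)^2=\E_{d_*}P_{\pi_*}(v^2)-\Gap(P(v^2))-\E_{d_*}(P_\pi v)^2\le2/H+8\rho\,\omega(v)+b .
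\]
Thus $\omega(v)\le8\rho+\sqrt{2/H}+\sqrt b$. Substituting into~\eqref{eq:onestep} and using $4\rho\sqrt b\le4\rho^2+b$,
\[
|\Gap(Pv)|\le6\rho/\sqrt H+46\rho^2+16\beta .
\]

\emph{Step 4: the return.}
Since $\sigma(\Rm)\le1/2$, Lemma~\ref{lem:first} gives $|\Gap(R)|\le2\rho+2\rho^2+2m(|R-\Rm|)$. If $R$ does not depend on the action, then $\Gap(R)=0$. With $y=\rho\sqrt H$, equation~\eqref{eq:pdl} gives
\[
\Diff(\pi,\pi_*)/H\le|\Gap(R)|+H|\Gap(Pv)|\le8y+48y^2+16H\beta+2m(|R-\Rm|).
\]
If $y\le1/12$, then $8y+48y^2\le12y$. Otherwise $\Diff(\pi,\pi_*)/H\le1\le12y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}(a)}\label{app:lineara}

Let $\lambda$ attain the minimum in~\eqref{eq:CH} and put $\tilde\pi=(\pi_*+\pi)/2$. Split $m=w\,\doff\tilde\pi$ as
\[
m_1=\min\{w,\lambda\}\,\doff\tilde\pi,\qquad m_2=(w-\lambda)_+\,\doff\tilde\pi .
\]
Since $\tilde\pi\le1$, we have $\kappa\le2\lambda|A|\JH^2$. Since $(w-\lambda)_+^2\le w(w-\lambda)_+$, Cauchy--Schwarz under $\doff\tilde\pi$ gives $\beta^2\le2|A|\JH^2\,\E_{d_*}(w-\lambda)_+$. Therefore
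\[
36H^{3/2}\sqrt\kappa+16H^2\beta\le H^{3/2}\sqrt{2|A|}\,\JH\Big(36\sqrt\lambda+16\sqrt{H\E_{d_*}(w-\lambda)_+}\Big)\le56H^{3/2}\sqrt{C_H|A|}\,\JH,
\]
because $2(36^2+16^2)\le56^2$. In the same way, $m(|R-\Rm|)\le\sqrt{(1+\chi^2)|A|}\,\JR$. Lemma~\ref{lem:main} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\cL$ consist of all functions of $(\phi(s),a)$, so that the model is linear. Put $h_z=\dhel(\pi_{*,Z}(z),\pi_Z(z))$, and let $\E_z$ average over $z=\phi(s)$ with $s\sim d_*$. For $g\in\cL$ with $\|g\|_\infty\le1$, conditioning on $z$ gives
\[
\Gap(g^2)=\E_z\big[g^2(z,\pi_{*,Z})-g^2(z,\pi_Z)\big].
\]
By Lemma~\ref{lem:hel}(ii) and~\eqref{eq:lip},
\[
|\Gap(g^2)|\le\E_z\Big[4h_z\sqrt{\Var_{\pi_Z(z)}g}+h_z^2\Big]\le4\sigma^2(g)+2\E_zh_z^2 .
\]
So $\pi_Z\circ\phi$ is $\delta$-matched with $\delta=2\E_zh_z^2\le2\ebc$. Apply Theorem~\ref{thm:linear}(a) and $12\sqrt2\le17$. \qed

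\subsection{Proof of Theorem~\ref{thm:linear}(b)}\label{app:linearb}

Here $P(v^2)$ need not lie in $\cL$, so we need other test functions. Let $\cL_0\subseteq\cL$ be the span of the action-value functions of all stationary policies. Let $S_0$ be the set of states at which some member of $\cL_0$ depends on the action. For $f:S\to\R$ write $V_f^\pi=(I-\gamma P_\pi)^{-1}f$.

\begin{lemma}\label{lem:closure}
If $f$ vanishes outside $S_0$, then $PV_f^\pi\in\cL_0$ for every stationary $\pi$.
\end{lemma}
\begin{proof}
By linearity we may take $f$ to be the indicator of one state $s_0\in S_0$.

Suppose first that $Q^\pi(s_0,\cdot)$ is not constant. Choose $a$ with $Q^\pi(s_0,a)\ne V^\pi(s_0)$. Let $\pi'$ play $a$ at $s_0$ and agree with $\pi$ elsewhere. By the Bellman equations, $(I-\gamma P_\pi)(V^\pi-V^{\pi'})$ vanishes away from $s_0$, so it equals $cf$ for a scalar $c$. If $c=0$, then $V^\pi=V^{\pi'}$, and so $Q^\pi(s_0,a)=Q^{\pi'}(s_0,a)=V^{\pi'}(s_0)=V^\pi(s_0)$, a contradiction. Hence $PV_f^\pi=(Q^\pi-Q^{\pi'})/(\gamma c)\in\cL_0$.

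For general $\pi$, choose $\pi'',a,a'$ with $Q^{\pi''}(s_0,a)\ne Q^{\pi''}(s_0,a')$. Along the policies $(1-t)\pi+t\pi''$, this difference of action values is a rational function of $t$ that is nonzero at $t=1$. So the first case applies for all but finitely many $t\in[0,1]$. Let $t\to0$, using that $V_f^\pi$ is continuous in $\pi$ and $\cL_0$ is closed.
\end{proof}

Fix the $\delta$-matched policy $\pi$. Let $\mathcal F$ be the set of $f\ge0$ that vanish outside $S_0$ and have $V_f^\pi\le1$. Put $\tau=\sup_{f\in\mathcal F}\E_{d_*}f$. Since $f\le V_f^\pi$, we have $\tau\le1$. We claim that $\sigma^2(g)\le\tau$ in both of the following cases:
\begin{enumerate}
\item[(1)] $v=V_f^\pi$ for some $f\in\mathcal F$, and $g=\gamma Pv$;
\item[(2)] $v=V^\pi/H$ and $g=Q^\pi/H$.
\end{enumerate}
In both cases $v$ and $g$ take values in $[0,1]$, and $g\in\cL_0$ (by Lemma~\ref{lem:closure} in the first case). So $u(s)=\Var_{a\sim\pi(s)}g(s,a)$ vanishes outside $S_0$.

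In case (1), $g^2\le\gamma P(v^2)$ and $g(\cdot,\pi)^2=(v-f)^2\ge v^2-2f$, where $f=(I-\gamma P_\pi)v$. In case (2), $g^2\le2R/H+\gamma P(v^2)$ and $g(\cdot,\pi)=v$, where $R(\cdot,\pi)/H=(I-\gamma P_\pi)v$. Either way,
\[
u\le(I-\gamma P_\pi)(2v-v^2).
\]
The matrix $(I-\gamma P_\pi)^{-1}$ has nonnegative entries, so $V_u^\pi\le2v-v^2\le1$. Thus $u\in\mathcal F$ and $\sigma^2(g)=\E_{d_*}u\le\tau$, as claimed.

For $f\in\mathcal F$, equation~\eqref{eq:flow2}, Lemma~\ref{lem:first} and case (1) give
\[
\E_{d_*}f\le1/H+4\sqrt{\delta\tau}+2\delta\le1/H+\tau/2+10\delta .
\]
Taking the supremum yields $\tau\le2/H+20\delta$. Put $y=\sqrt{H\delta}$. By~\eqref{eq:pdl}, Lemma~\ref{lem:first} and case (2),
\[
\Diff(\pi,\pi_*)/H=H\,|\Gap(Q^\pi/H)|\le H\big(4\sqrt{\delta\tau}+2\delta\big)\le6y+20y^2 .
\]
This is at most $9y$ if $y\le1/9$. Otherwise $\Diff(\pi,\pi_*)/H\le1\le9y$. \qed

\section{Sample Efficiency}\label{app:sample}

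One estimate controls both the stability of the update and its sampling error.

\begin{lemma}\label{lem:norm}
Let $U\succeq0$ satisfy $x(s_t,a)^\top Ux(s_t,a)\le1$ for all $a$. Then
\[
\|U^{1/2}G_t^\pm U^{1/2}\|_F\le12,\qquad\|U^{1/2}G_t^\pm U^{1/2}\|_F^2\le32\,\langle U,D_tD_t^\top+\Sigma_t\rangle .
\]
\end{lemma}
\begin{proof}
Let $\bar x=x_{a_t}-D_t$ be the mean feature vector. Both $U^{1/2}x_{a_t}$ and $U^{1/2}\bar x$ have norm at most $1$. Put $y=\|U^{1/2}D_t\|_2\le2$ and $z=\langle U,\Sigma_t\rangle\le1$. We have $Y_t=D_tx_{a_t}^\top+\bar xD_t^\top-\Sigma_t$, and the Frobenius norm of a positive semidefinite matrix is at most its trace. So the norm in question is at most $(2y+z)+y^2+3z\le4y+4\sqrt z$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:regret}
For any sequence of pairs, the matrices $W_t^\pm$ are positive definite. If $\|\theta\|_2\le B$ and $\|\theta^\top x\|_\infty\le1$, then for either sign
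\[
\sum_{t=1}^N\theta^\top G_t^\pm\theta\le6+128\,d\log(2NB^2).
\]
\end{lemma}
\begin{proof}
Suppose $W_t^\pm\succ0$. The minimum in~\eqref{eq:proj} is attained, because $\dld(\cdot,W_t^\pm)$ has compact sublevel sets in the positive definite cone. Write $U^\pm=U_t^\pm(s_t)$ and $E^\pm=(U^\pm)^{1/2}G_t^\pm(U^\pm)^{1/2}/32$. By Lemma~\ref{lem:norm}, $\|E^\pm\|_F\le3/8$. Hence $W_{t+1}^\pm=(U^\pm)^{1/2}(I-E^\pm)^{-1}(U^\pm)^{1/2}\succ0$.

The derivative of $\Sigma(p)$ at $p=\pi_t(s_t)$, in the direction of the point mass at $a_t$, is $D_tD_t^\top-\Sigma_t$. So first-order optimality in~\eqref{eq:policy} says
\[
\sum_\pm\big\langle U^\pm,\ \pm Y_t+2(D_tD_t^\top-\Sigma_t)\big\rangle\le0,
\quad\text{that is,}\quad
\sum_\pm\big\langle U^\pm,\ G_t^\pm+D_tD_t^\top+\Sigma_t\big\rangle\le0 .
\]
By Lemma~\ref{lem:norm}, this implies $\sum_\pm(\tr E^\pm+\|E^\pm\|_F^2)\le0$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, we get
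\begin{equation}\label{eq:logdet}
-\sum_\pm\log\det(I-E^\pm)\le0 .
\end{equation}

Let $T^\pm\succ0$ satisfy the constraints of~\eqref{eq:proj} at every state. The definition of the update gives
\[
\dld(T^\pm,W_{t+1}^\pm)=\dld(T^\pm,U^\pm)-\langle G_t^\pm,T^\pm\rangle/32-\log\det(I-E^\pm).
\]
The Pythagorean inequality for Bregman projections onto convex sets gives $\dld(T^\pm,U^\pm)\le\dld(T^\pm,W_t^\pm)$. Sum over signs and rounds, and use~\eqref{eq:logdet} and $\dld\ge0$:
\begin{equation}\label{eq:telescope}
\sum_t\sum_\pm\langle G_t^\pm,T^\pm\rangle\le32\sum_\pm\dld(T^\pm,B^2I).
\end{equation}

Take $T^+=\theta\theta^\top/2+I/(2N)$ and $T^-=I/(2N)$, which satisfy the constraints. Since $\tr(G_t^++G_t^-)\ge-6\,\tr\Sigma_t\ge-6$, the left side of~\eqref{eq:telescope} is at least $\frac12\sum_t\theta^\top G_t^+\theta-3$. Since $\tr(T^++T^-)/B^2\le2d$ and $T^\pm\succeq I/(2N)$, the right side is at most $64d\log(2NB^2)$. This proves the claim for $G^+$. Exchanging $T^+$ and $T^-$ proves it for $G^-$.
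\end{proof}

\subsection{Proof of Theorems~\ref{thm:alg} and~\ref{thm:sample}}

Fix a sign and a function $g=\theta^\top x$ with $\|g\|_\infty\le1$ and $\|\theta\|_2\le B$. Let $X_t=\theta^\top G_t^\pm\theta$. Lemma~\ref{lem:norm} with $U=\theta\theta^\top$ gives
\[
|X_t|\le12,\qquad X_t-X_t^2/32\ge\theta^\top(\pm Y_t-4\Sigma_t)\theta .
\]
Let $\E_t$ denote expectation given the first $t-1$ pairs. These pairs determine $\pi_t$ at every state, so
\[
\E_t\,\theta^\top(\pm Y_t-4\Sigma_t)\theta=\pm\Gap_{\pi_t}(g^2)-4\sigma^2_{\pi_t}(g)=:\xi_t .
\]
From $e^{-u}\le1-u+u^2$ for $|u|\le1$ we get $\E_te^{-X_t/32}\le1-\xi_t/32\le e^{-\xi_t/32}$. Hence $\exp\big(\sum_t(\xi_t-X_t)/32\big)$ has mean at most $1$.

The unit ball of $(\cL,\|\cdot\|_\infty)$ contains a $1/N$-net of size at most $(3N)^d$. Apply Markov's inequality, a union bound over the net and both signs, and Lemma~\ref{lem:regret}. With probability at least $1-\zeta$, for every member of the net and both signs,
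\[
\sum_t\xi_t\le6+128d\log(2NB^2)+32d\log(3N)+32\log(2/\zeta).
\]
The gap is affine in the policy and the variance is concave in it. Therefore
\[
\pm\Gap_{\hat\pi}(g^2)-4\sigma^2_{\hat\pi}(g)\le\frac1N\sum_t\xi_t .
\]
Moving $g$ by $1/N$ within the unit ball changes $\Gap_{\hat\pi}(g^2)$ by at most $4/N$, and $4\sigma^2_{\hat\pi}(g)$ by at most $8/N$. So~\eqref{eq:matched} holds with
\[
N\delta=18+128d\log(2NB^2)+32d\log(3N)+32\log(2/\zeta)\le330\Lambda .
\]
This proves Theorem~\ref{thm:alg}. The event involves neither the reward nor the model. Theorem~\ref{thm:sample} then follows from Theorem~\ref{thm:linear} and $12\sqrt{330}\le220$. \qed

\subsection{Proof of the Remark in Section~\ref{sec:sample}}

Suppose the latent state $z$ has probability $p_z>0$ and appears $n_z$ times. Given $n_z\ge1$, the empirical action distribution has expected $\chi^2$ divergence at most $(|A|-1)/n_z$ from $\pi_{*,Z}(z)$. Its expected squared Hellinger distance is thus at most $2|A|/(n_z+1)$. This bound also holds for $n_z=0$, whatever distribution is used there. For a binomial variable, $\E[1/(n_z+1)]\le1/(Np_z)$. Averaging over $z$ gives $2|Z||A|/N$. The Hellinger form of Theorem~\ref{thm:general} and Jensen's inequality prove the first claim.

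For the second, the square root of the likelihood ratio of $\Pm$ to $P$ on $M$ transitions has mean $(1-\JH^2)^M$. So $\Pm$ is at least as likely as $P$ with probability at most $e^{-M\JH^2}$. Take a union bound over the candidates with $\JH^2>\log(K/\zeta)/M$. \qed

\section{Lower Bounds}

For Bernoulli laws we use $\dkl(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $d=4k$. The states are $y_i$ and $y_i'$ for $i\le k$, and the actions are \emph{stay} and \emph{leave}. At $y_i$, the first action remains at $y_i$ and the second moves to the absorbing state $y_i'$. The features are the indicators of the $4k$ state-action pairs, so every function lies in $\cL$.

Put $\tau=\sqrt{kH/(8N)}\le1/2$, $p_\pm=(1\pm\tau)/(2H)$ and $c_\pm=1+\gamma Hp_\pm\in[1,2]$. For $b\in\{\pm\}^k$, the target leaves $y_i$ with probability $p_{b_i}$, and plays \emph{stay} at $y_i'$. The initial distribution is $\mu(y_i)=c_{b_i}/(2k)$ and $\mu(y_i')=1/k-\mu(y_i)$. Then $d_*(y_i)=\mu(y_i)/c_{b_i}=1/(2k)$. So $d_*$ is uniform for every $b$, and only the actions carry information about $b$.

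Suppose $b$ and $b'$ differ only in coordinate $i$, with $b_i=+$. The divergence between their laws for one pair is at most
\begin{equation}\label{eq:onepair}
\frac1{2k}\cdot\frac{(\tau/H)^2}{p_-(1-p_-)}\le\frac{4\tau^2}{kH}.
\end{equation}
For $N$ pairs it is at most $1/2$. By Pinsker's inequality, the total variation distance between the two datasets is at most $1/2$.

Any policy $\pi$ has $d^\pi(y_i)=\mu(y_i)u_i$, where $u_i$ depends on $\pi$ but not on $b$. Hence
\[
\dtv(d^\pi,d_*)=\frac1{2k}\sum_i|c_{b_i}u_i-1| .
\]
For every $u$ we have $|c_+u-1|+|c_-u-1|\ge1/c_--1/c_+\ge\gamma\tau/4\ge\tau/8$. Draw $b$ uniformly, and pair the values of $b$ that differ only in coordinate $i$. This shows that the learner's output has $\E|c_{b_i}u_i-1|\ge\frac12\cdot\frac\tau8\cdot(1-\frac12)$. So
\[
\E\,\dtv(d^{\hat\pi},d_*)\ge\tau/64\ge\tfrac1{400}\sqrt{dH/N},
\]
and some $b$ attains this bound. The supremum of $\Diff$ over indicators of sets of states is $H\dtv(d^{\hat\pi},d_*)$. When $k=1$, the indicator of $y_1$ always attains it. \qed

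\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $X$ be the finite set and $w_0=\nu/\nu^{\rm off}$. Let $0<\tau\le1/(2\|w_0\|_\infty)$. In each construction the error tends to zero with $\tau$.

\paragraph{Part (a)}
Let $p:X\to[0,1]$ attain the maximum in~\eqref{eq:CH}, so that $\E_\nu p=1/H$ and $\E_\nu[w_0p]=C_0/H$. The states are the pairs $(z,j)\in X\times A$, which have reward $1$, and an absorbing state $\bot$, which has reward $0$. Set $\phi(z,j)=z$, $\phi(\bot)=\bot$ and $\mu=\nu\times\mathrm{Unif}_A$.

From $(z,j)$, action $a$ leads to $\bot$ with probability
\[
\tfrac12\,p(z)\big(1-\tau w_0(z)\mathbf 1\{a=j\}\big),
\]
and otherwise to a fresh draw from $\mu$. The model is the same MDP with $\tau=0$, so it depends only on $\phi$ and has $\JR=0$. The target plays $a=j$.

The target is absorbed at rate $q_*=(1-\tau C_0)/(2H)$ per step. A latent policy plays $j$ with probability $1/|A|$ given $z$, so it is absorbed at rate $q=(1-\tau C_0/|A|)/(2H)$. Rate $q$ gives return $1/(1/H+\gamma q)$. The difference in returns is therefore
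\[
\frac{\gamma(q-q_*)}{(1/H+\gamma q)(1/H+\gamma q_*)}\ge\frac12\cdot\frac{\tau C_0}{4H}\cdot\frac{4H^2}9=\frac{\tau C_0H}{18}.
\]

We have $d_*=\alpha\mu+(1-\alpha)\mathbf 1_\bot$ with $\alpha=J(\pi_*)/H\ge2/3$. Take $\doff=\alpha\,(\nu^{\rm off}\times\mathrm{Unif}_A)+(1-\alpha)\mathbf 1_\bot$. Then
\[
\E_{d_*}(w-\lambda)_+=\alpha\,\E_\nu(w_0-\lambda)_++(1-\alpha)(1-\lambda)_+ .
\]
Since $\E_\nu w_0\ge1$, Jensen's inequality gives $(1-\lambda)_+\le\E_\nu(w_0-\lambda)_+$. Hence $\alpha C_0\le C_H\le C_0$. The model errs only when $a=j$, so
\[
0<\JT^2\le\frac{\tau^2}{2|A|}\E_{\nu^{\rm off}}[pw_0^2]=\frac{\tau^2C_0}{2|A|H}.
\]
Thus $H^{3/2}\sqrt{C_H|A|}\,\JT\le\tau C_0H/\sqrt2$. The claim follows from $\sqrt2/18\ge1/13$.

\paragraph{Part (b)}
Remove $\bot$, let every transition lead to $\mu$, and take $\doff=\nu^{\rm off}\times\mathrm{Unif}_A$ and $\Pm=P$. Set $R((z,j),a)=\tau w_0(z)\mathbf 1\{a=j\}$ and $\Rm=0$. Then $\JR^2=\tau^2(1+\chi_0^2)/|A|$. Against the target $a=j$, every latent policy loses $H\tau(1+\chi_0^2)(1-1/|A|)$, which gives the claim.

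\paragraph{Part (c)}
Use the MDP of Appendix~\ref{app:lower} with $k=1$, $b=+$, the present $\tau$, and the indicator of $y_1$ as reward. Any further actions are unused copies of \emph{stay}. Let $\phi$ be the identity and the model exact, and let the learner differ from the target only by leaving $y_1$ with probability $p_-$. By~\eqref{eq:onepair}, $\ebc\le4\tau^2/H$. On the other hand, $\Diff=\frac H2(c_+/c_--1)\ge H\tau/8$. \qed

\subsection{Proof of Theorem~\ref{thm:bc}}\label{app:bc}

\paragraph{The instance}
Let $L=\log H$ and $A=\{\pm1\}$. A state $(b,j)$ has a side $b\in\{\pm1\}$ and a type $j\in\{0,1,-1\}$. The next side is $b'=a$ if $j=0$, and $b'=b$ otherwise. Types are drawn afresh at each step with probabilities $\frac12,\frac14,\frac14$. The initial side is uniform, and the reward is $\mathbf 1\{b'=1\}$. The representation is
\[
\phi(b,0)=(1,0,0,b),\qquad\phi(b,j)=\big(0,\mathbf 1\{b=1\},\mathbf 1\{b=-1\},j/L\big)\quad(j=\pm1).
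\]
For each action, rewards and transition probabilities are linear in the first three coordinates.

The target plays $a=j$ when $j\ne0$. When $j=0$ it plays $a=-b$ with probability
\[
q=\frac1{1+H}+\frac1{(1+e)L}\ge\frac1{4L}.
\]
By symmetry, the side is uniform and independent of the type at all times. Hence $J(\pi_*)=H/2$.

With two actions, the log-linear policies are $\pi_\theta(a|s)=1/(1+e^{-a\theta^\top\phi(s)})$ for $\theta\in\R^4$. The gradient of the log loss on one pair is $-r\,\phi(s)$, where $r=\mathbf 1\{a=1\}-\pi_\theta(1|s)$. At $\theta^\circ=(0,0,0,L)$, the conditional mean of $r$ is $-b/((1+e)L)$ at $(b,0)$, and $j/(1+e)$ at $(b,j)$ for $j\ne0$. So all four coordinates of the expected gradient vanish at $\theta^\circ$.

\paragraph{A likely event}
Let $n_b$ count the samples at $(b,0)$, and let $m_b$ count those among them with $a=-b$. For large $H$ and $N\ge H^3$, Chebyshev's inequality shows that each of the following has probability at least $0.99$:
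\begin{itemize}
\item all six states have empirical frequency at least $1/16$;
\item the gradient of the average empirical loss at $\theta^\circ$ has norm at most $15/\sqrt N$;
\item $|n_+-n_-|\le10\sqrt N$.
\end{itemize}
The difference $m_--m_+$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance is $Nq/2\ge1$, so its fourth moment is at most $4(Nq/2)^2$. By the Paley--Zygmund inequality, $|m_--m_+|\ge\sqrt{Nq/8}$ with probability at least $9/64$. All four events hold together with probability at least $1/10$, and we assume them from now on.

\paragraph{The fitted policy}
On the ball $\|\theta-\theta^\circ\|_2\le1/2$ we have $|\theta^\top\phi|\le L+1$, and so $\pi_\theta(1|s)\pi_\theta(-1|s)\ge1/(4eH)$. The sum of $\phi\phi^\top$ over the six states is $\mathrm{diag}(2,2,2,2+4/L^2)$. The empirical Hessian on the ball is therefore at least $I/(100H)$. On the boundary of the ball, the loss exceeds its value at $\theta^\circ$ by at least $1/(800H)-7.5/\sqrt N>0$. By convexity, the loss has a unique minimizer $\hat\theta$, which lies inside the ball. In particular, the crossing probabilities $\hat p_b=\pi_{\hat\theta}(-b\,|\,(b,0))$ are at most $3/H$.

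The first coordinate of the empirical gradient vanishes at $\hat\theta$. This says that $m_--m_+=n_-\hat p_--n_+\hat p_+$. Hence, for large $H$,
\[
N|\hat p_--\hat p_+|\ge|m_--m_+|-|n_+-n_-|\,\hat p_+\ge\sqrt{\frac N{32L}}-\frac{30\sqrt N}H\ge\frac16\sqrt{\frac NL}.
\]

\paragraph{Its return}
Let $\bar p=(\hat p_++\hat p_-)/2$, and let $u_t=\Pr[b_t=1]-1/2$ under $\pi_{\hat\theta}$. Then $u_0=0$ and $u_{t+1}=(1-\bar p)u_t+(\hat p_--\hat p_+)/4$. Therefore
\[
\Diff(\pi_{\hat\theta},\pi_*)=\Big|\sum_{t\ge0}\gamma^tu_{t+1}\Big|=\frac{H\,|\hat p_--\hat p_+|}{4(1/H+\gamma\bar p)}\ge\frac{H^2}{16}|\hat p_--\hat p_+|\ge\frac{H^2}{96\sqrt{NL}},
\]
which proves the theorem. \qed

\end{document}
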